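# Infinite ReLU Features Forget Distant Data Only If Their Variance Grows Like $\exp(a\|x\|^2)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extending a Bayesian ReLU net with infinitely many ReLU features can make its variance grow cubically, and its confidence then becomes uniform far from the origin. We ask how fast the variance must grow for the confidence to become uniform far from the *data*, wherever the data lie. In input dimension two or more, the answer is $\exp(a\|x\|^2)$. If the variance is super-quadratic but $\exp(o(\|x\|^2))$, then a single label can produce confidence arbitrarily close to one at any prescribed distance, however the features are placed on the input and hidden layers. For input features with variance $\exp(a\|x\|^2)$, the least possible worst-case influence of one label at distance $r$ has exact order $e^{-ar^2/4}/(1+r\sqrt a)$, and an explicit kernel attains it. With this kernel, the exact softmax posterior returns to the prior at distance $O(\sqrt{(\log M)/a})$ from any $M$ labelled points. The constants do not depend on the dimension, and the order of this distance is optimal.

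## 1 Introduction

ReLU classifiers become arbitrarily confident when an input is scaled to infinity [1], and a Gaussian distribution over their weights only limits this effect [2]. Kristiadi, Hein and Hennig [3] removed it by adding a Gaussian process (GP) built from infinitely many ReLU features. The variance of this ReLU-GP residual (RGPR) grows cubically, so it overwhelms the linear growth of the network, and the confidence along every ray tends to the uniform value.

That guarantee measures distance from the origin, near which the data are assumed to lie. It does not cover a test point in a wide gap between two clusters, or one whose nearest training point is an outlier. For such points one wants the model to *forget*: a label should have little influence at a large distance, wherever it was observed. Stationary GPs with decaying kernels do this. A ReLU feature, however, is active on a whole half-space, so it is unclear whether any arrangement of ReLU features can. Super-quadratic variance suffices along rays. What growth is needed to forget?

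We answer this question for the exact posterior, without network linearization or the probit approximation. We show that (i) every super-quadratic growth slower than $\exp(a\|x\|^2)$ for all $a>0$ fails completely, already for one label; (ii) at growth $\exp(a\|x\|^2)$ there is a sharp limit on how fast input features can forget, attained by Gaussian weights with exponentially weighted biases; and (iii) this kernel forgets any $M$ labels at a distance of the optimal order $\sqrt{(\log M)/a}$. To our knowledge, (i) and (ii) are the first lower bounds of this kind. Result (iii) replaces the limit along rays by a finite-distance bound that does not depend on the extent of the data or on the dimension.

## 2 Background

**Notation.** Inputs lie in $\mathbb R^N$ with $N\ge2$, and there are $C\ge2$ classes. A dataset is $\mathcal D=(x_m,y_m)_{m=1}^M$, with repetitions allowed, and $d(x_*,\mathcal D):=\min_m\|x_*-x_m\|$. We write $t_+:=\max(t,0)$ and $B(z,R)$ for a closed ball. The letter $K$ denotes a universal constant that may change between lines.

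### 2.1 ReLU Features and GP Residuals

Let $h:\mathbb R^N\to\mathbb R^{\widehat N}$ stack the input and any hidden representations of a fixed finite ReLU network. Thus $h$ is continuous, and it is affine on each cell of some finite arrangement of hyperplanes. A $\sigma$-finite Borel measure $\mu$ on weights and biases defines the ***ReLU kernel***

$$
k(x,x'):=\int\phi(x)\phi(x')\,\mu(dw,db),\qquad \phi(x):=(w^\top h(x)-b)_+ . \tag{1}
$$

We assume that $\int(w^\top z-b)_+^2\,d\mu$ is finite for every $z$. It is then convex and hence continuous in $z$. If $h(x)=x$, we call $k$ an ***input-layer*** kernel. The variance, the correlation and the ***growth rate*** of $k$ are

$$
v(x):=k(x,x),\qquad \rho(x,x'):=\frac{k(x,x')}{\sqrt{v(x)v(x')}},\qquad a(k):=\limsup_{\|x\|\to\infty}\frac{\log\max(1,v(x))}{\|x\|^2}.
$$

We say that $k$ is ***super-quadratic*** if $v(x)/\|x\|^2\to\infty$ as $\|x\|\to\infty$.

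The double-sided cubic spline kernel of [3] takes $w$ among the signed coordinate vectors and spreads $b$ uniformly over $[0,\infty)$. Its variance is proportional to $\sum_i|x_i|^3$. Both this kernel and its hidden-layer version are super-quadratic ReLU kernels with $a(k)=0$.

### 2.2 Confidence Far from the Data

Following [3], the logits are $\widetilde f:=f+\widehat f$, where $\widehat f_1,\dots,\widehat f_C$ are independent copies of $\mathcal{GP}(0,k)$. The base network $f=f_\theta$ is a finite ReLU network, possibly linearized in $\theta$. Its weights may have any distribution independent of $\widehat f$. We only use that each $f_\theta$ grows at most linearly. Bayes' rule gives

$$
p(c\mid x_*,\mathcal D)=\frac{\mathbb E\big[\mathrm{softmax}(\widetilde f(x_*))_c\prod_m\mathrm{softmax}(\widetilde f(x_m))_{y_m}\big]}{\mathbb E\big[\prod_m\mathrm{softmax}(\widetilde f(x_m))_{y_m}\big]}. \tag{2}
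$$

For a model fixed before the data are seen, the ***worst-case deviation*** from uniform confidence is

$$
\Gamma_k(M,r):=\sup\Big\{\max_c\big|p(c\mid x_*,\mathcal D)-\tfrac1C\big|\ :\ |\mathcal D|=M,\ d(x_*,\mathcal D)\ge r\Big\}.
$$

The model ***forgets*** if $\Gamma_k(M,r)\to0$ as $r\to\infty$ for every $M$.

## 3 The Price of Forgetting

We first rule out all super-quadratic kernels with growth rate zero. We then construct a kernel with any positive growth rate and show that it is optimal, first for one label and then for many. Appendix A derives the kernel, and Appendix B contains the remaining proofs.

### 3.1 Overconfidence at Growth Rate Zero

On a linear region of $h$, the function $k(x,\cdot)$ is convex. One of the two points $x\pm u$ therefore has covariance at least $v(x)$ with $x$. Its correlation with $x$ can be small only if its variance is much larger than $v(x)$. In two or more dimensions we can repeat this step sideways, and $j$ steps of length $r$ then move us only a distance $r\sqrt j$.

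**Lemma 1.** *Let $h$ be affine on $B=B(z,R)$, let $v(z)>0$ and $0<r\le R$, and put $J:=\lfloor R^2/r^2\rfloor$. There are $x,x'\in B$ with $\|x-x'\|=r$ and*

$$
\rho(x,x')\ge\Big(\frac{v(z)}{\max_Bv}\Big)^{1/(2J)} .
$$

To keep all correlations at distance $r$ below $1/2$, the variance must thus vary by a factor of at least $4^J$ over the ball. This factor depends only on $R/r$, so rescaling the data does not reduce it.

**Theorem 2 (Overconfidence from One Label).** *Let $k$ be a super-quadratic ReLU kernel with $a(k)=0$, and let $f$ be any base network. For all $r,\varepsilon>0$ there are $x_1,x_*$ with $\|x_*-x_1\|=r$ such that $\mathcal D=\{(x_1,1)\}$ gives $p(1\mid x_*,\mathcal D)\ge1-\varepsilon$. Hence $\Gamma_k(1,r)=1-1/C$ for every $r$.*

The theorem applies to the exact posterior of RGPR, including its hidden-layer features. It is consistent with [3], where the dataset stays fixed and only the test point moves.

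### 3.2 The Exponential-Bias Kernel

For $a,\sigma>0$, consider the input-layer kernel $k_a$ with feature measure

$$
\mu(dw,db)=\tfrac{\sigma^2}{2}\,\mathcal N(dw\mid0,2aI)\,e^b\,db,\qquad b\in\mathbb R .
$$

We call $k_a$ the ***exponential-bias kernel***. Let $\psi(t):=(1+|t|/2)e^{-|t|/2}$ be the Matérn-3/2 correlation function, and put

$$
\epsilon_a(r):=\frac{e^{-ar^2/4}}{1+r\sqrt a}.
$$

**Lemma 3.** *The kernel $k_a$ has variance $v(x)=\sigma^2e^{a\|x\|^2}$. With $r=\|x-x'\|$ and $Z\sim\mathcal N(0,1)$, its correlation is*

$$
\rho(x,x')=e^{-ar^2/4}\;\mathbb E\,\psi\big(\sqrt{2a}\,rZ+a(\|x\|^2-\|x'\|^2)\big)\le4\,\epsilon_a(r). \tag{3}
$$

### 3.3 The Optimal Rate for One Label

Without a base network, the influence of one label is comparable to the correlation.

**Lemma 4.** *There is $c_C>0$, depending only on $C$, with the following property. If $f\equiv0$, $\mathcal D=\{(x_1,y_1)\}$ and $v(x_1),v(x_*)\ge1$, then*

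$$
c_C\,\rho(x_*,x_1)\le p(y_1\mid x_*,\mathcal D)-\tfrac1C\le\rho(x_*,x_1).
$$

The next theorem shows that no placement of input features improves on (3), either in the exponent or in the polynomial factor.

**Theorem 5 (Sharp Trade-Off).** *Let $k\neq0$ be an input-layer ReLU kernel with $a(k)\le a<\infty$. For every $r>0$,*

$$
\sup_{\|x-x'\|=r}\rho(x,x')\ge10^{-4}\,\epsilon_a(r), \tag{4}
$$

*where the supremum is over points of positive variance. Consequently, for $f\equiv0$ and $a>0$,*

$$
10^{-4}c_C\,\epsilon_a(r)\le\inf_k\Gamma_k(1,r)\le4\,\epsilon_a(r).
$$

*The infimum is over input-layer ReLU kernels with $a(k)\le a$ and $v\ge1$. The kernel $k_a$ with $\sigma\ge1$ satisfies the upper bound for all $r$ simultaneously.*

The condition $v\ge1$ excludes shrinking the prior until it ignores every label. To prove (4), we take a point $z$ that maximizes $v(x)e^{-\alpha\|x\|^2}$, with $\alpha$ slightly above $a$. Maximality bounds the spread of the gradients of the features active at $z$. A pigeonhole argument then finds a segment of length $r$ through $z$ on which enough of these features are nearly constant. The argument works equally for any non-negative convex activation, so softplus and powers of the ReLU do no better.

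The assumption $N\ge2$ is necessary. On the line, the features $(x-b)_+$ with measure $e^b\,db$ have variance $2e^x$ and correlation $\psi(x-x')$, by (7) below.

### 3.4 Extending the Guarantee to Many Labels

Small pairwise correlations do not by themselves control a dataset, because clustered points reveal derivatives. For the kernel $e^{-\|x-x'\|^2/2}$, for example, $M$ coalescing points at distance $r$ can explain the fraction $e^{-r^2}\sum_{j<M}r^{2j}/j!$ of the variance. This fraction stays large until $r\approx\sqrt M$.

We therefore bound the ***multiple correlation*** $\rho_*$, the largest correlation between $\widehat f_1(x_*)$ and a linear combination of $\widehat f_1(x_1),\dots,\widehat f_1(x_M)$. Noise-free observations reduce the variance at $x_*$ by the fraction $\rho_*^2$.

**Proposition 6 (Explained Variance).** *For $k_a$, any $M$ points at distance at least $r$ from $x_*$ satisfy*

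$$
\rho_*\le KM^4(1+r\sqrt a)\,e^{-ar^2/4}.
$$

No separation between the points is required. Together with the log-concavity of the softmax likelihood, this gives our main guarantee.

**Theorem 7 (Uniform Confidence Far from the Data).** *Let $k=k_a$ and $d(x_*,\mathcal D)\ge r$. Let $f$ be a fixed network with training loss $\mathcal L:=-\sum_m\log\mathrm{softmax}(f(x_m))_{y_m}$. The total variation distance between the posterior and the prior of $\widehat f(x_*)$ is at most*

$$
\Lambda:=KM^4\sqrt{CM+\mathcal L}\,(1+r\sqrt a)\,e^{-ar^2/4},
$$

*and for every class $c$,*

$$
\Big|p(c\mid x_*,\mathcal D)-\frac1C\Big|\le\Lambda+\frac{\|f(x_*)\|}{2\sigma}e^{-a\|x_*\|^2/2}. \tag{5}
$$

*In particular, for $f\equiv0$ and all $N$ and $\sigma$,*

$$
\Gamma_{k_a}(M,r)\le K\sqrt C\,M^{9/2}(1+r\sqrt a)\,e^{-ar^2/4}. \tag{6}
$$

The network $f$ may have been trained on $\mathcal D$. If it is no worse than uniform guessing, then $\mathcal L\le M\log C$. The last term of (5) is the bias that $f$ gives to the prior. If the origin is placed at a training input, then $\|x_*\|\ge r$ and this term decays faster in $r$ than $\Lambda$. For a Bayesian base network, one applies (5) given $\theta$ and averages over the posterior of $\theta$.

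By (6), the squared distance $(18+\delta)(\log M)/a$ suffices as $M\to\infty$, for any $\delta>0$. Only the constant can be improved.

**Proposition 8 (Optimal Distance).** *Let $f\equiv0$ and $a>0$, and let $k$ be a super-quadratic input-layer ReLU kernel with $a(k)\le a$. For $0<\delta<1$, as $M\to\infty$ through even integers,*

$$
\Gamma_k\Big(M,\sqrt{(1-\delta)(\log M)/a}\Big)\ge\frac1C-o(1).
$$

## 4 Related work

Most analyses of asymptotic overconfidence fix a trained model and send the input to infinity [1–5]. Meinke and Hein [6] give a finite-distance guarantee for a non-Bayesian classifier combined with Gaussian mixtures. Their threshold involves the distances between the training points and the fitted mixture centres. Other approaches obtain distance awareness from stationary kernels or different activations [7–9]. We keep the ReLU features of [3] and determine what such a guarantee costs with them. Familiar ReLU kernels, including the arc-cosine family [10] and the self-similar covariance of Parhi et al. [11], have polynomial variance and hence growth rate zero.

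Our construction has several close relatives. Vershynin [12, Proposition 3.1] showed that a large bias $b$ makes Gaussian ReLU features of $\delta$-separated unit vectors decorrelate like $e^{-b^2\delta^2/8}$. The kernel $k_a$ achieves such decay on all of $\mathbb R^N$ at once, and Theorem 5 supplies a converse. Identity (7) is equivalent to the Matérn-3/2 activation $t_+e^{-\lambda t}$ of Meronen et al. [8]. The Gaussian tilting in Lemma 3 also underlies positive random features [13], and Gaussian measures with an exponential intensity appear in the construction of stationary max-stable fields [14].

The sideways walk in Lemma 1 is the tangential strategy of the game studied by Kohn and Serfaty [15]. Proposition 6 uses Vybíral's variant of the Schur product theorem [16] and a known pointwise inequality for sparse exponential sums, for which see [17] and its references.

## 5 Conclusion

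Infinitely many ReLU features can make a Bayesian classifier forget distant data wherever they lie, but only with variance of order $\exp(a\|x\|^2)$. At that growth, the exponential-bias kernel is optimal among input-layer kernels: up to a constant factor in the influence of one label, and up to a constant factor in the distance needed for $M$ labels. Such a variance is a serious numerical cost, which supports using non-convex features when this guarantee is needed.

Our results are theoretical, and the lower bounds concern Gaussian residuals with a fixed feature measure. They do not cover hyperpriors on that measure or infinitely wide hidden representations. We have also not determined the best constant in the squared distance, which lies between $1$ and $18$.

## Appendix A. The Exponential-Bias Kernel

We prove Lemma 3. Substituting $b=\min(s,t)-y$ gives

$$
\int(s-b)_+(t-b)_+e^b\,db=e^{\min(s,t)}(2+|s-t|)=2e^{(s+t)/2}\psi(s-t). \tag{7}
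$$

Hence $k_a(x,x')=\sigma^2\,\mathbb E\big[e^{w^\top(x+x')/2}\psi(w^\top(x-x'))\big]$ with $w\sim\mathcal N(0,2aI)$. The exponential factor has mean $e^{a\|x+x'\|^2/4}$, and tilting by it shifts the mean of $w$ to $a(x+x')$. Therefore

$$
k_a(x,x')=\sigma^2e^{a\|x+x'\|^2/4}\;\mathbb E\,\psi\big(\sqrt{2a}\,rZ+a(\|x\|^2-\|x'\|^2)\big).
$$

This gives the variance and the equality in (3). Since $0\le\psi\le1$ and $\int\psi=8$, the expectation is at most $\min\{1,4/(r\sqrt{\pi a})\}\le4/(1+r\sqrt a)$. ∎

We also need a spectral form. Put

$$
q(\xi):=\tfrac14+\xi^2,\qquad\nu(d\xi):=\frac{d\xi}{4\pi q(\xi)^2}.
$$

Then $\psi(t)=\int e^{i\xi t}\nu(d\xi)$. For $a=1/2$, inserting this into (3) and integrating over $Z$ yields

$$
\rho(x,x')=\int e^{i\xi(\|x\|^2-\|x'\|^2)/2}\,e^{-q(\xi)\|x-x'\|^2/2}\,\nu(d\xi). \tag{8}
$$

## Appendix B. Proofs

**Proof of Lemma 1.** Put $z_0:=z$. Suppose that $j<J$, $\|z_j-z\|^2=jr^2$ and $v(z_j)>0$. Since $N\ge2$, there is $u\perp z_j-z$ with $\|u\|=r$. Both points $z_j\pm u$ have squared distance $(j+1)r^2$ from $z$, so they lie in $B$.

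The features are non-negative and convex on $B$, so $k(z_j,\cdot)$ is convex there. We can therefore choose $z_{j+1}\in\{z_j\pm u\}$ with $k(z_j,z_{j+1})\ge v(z_j)$. Then $v(z_{j+1})>0$ by Cauchy–Schwarz, and

$$
\rho(z_j,z_{j+1})\ge\sqrt{v(z_j)/v(z_{j+1})}.
$$

The product of these $J$ correlations is at least $\sqrt{v(z)/v(z_J)}$. The largest of them satisfies the claim. ∎

**Proof of Theorem 2.** Choose a unit vector $e$ parallel to none of the hyperplanes in the arrangement of $h$. The distance from $te$ to each hyperplane grows linearly in $t$. So there is $\kappa\in(0,1/2)$ such that $h$ is affine on $B_t:=B(te,\kappa t)$ for all large $t$.

We have $v(te)\ge1$ eventually, and $\log\max_{B_t}v=o(t^2)$. Lemma 1, with $J=\lfloor\kappa^2t^2/r^2\rfloor$, gives points $x_t,x_t'\in B_t$ at distance $r$ whose correlation $\rho_t$ tends to $1$. Both have norm at least $t/2$.

Let $Z,W\sim\mathcal N(0,I_C)$ and $\theta$ be independent. The residuals at the two points have the joint law of

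$$
\sqrt{v(x_t)}\,Z\qquad\text{and}\qquad\sqrt{v(x_t')}\Big(\rho_tZ+\sqrt{1-\rho_t^2}\,W\Big).
$$

Since $f_\theta$ grows at most linearly and $k$ is super-quadratic, both logit vectors are almost surely of the form $s_t(Z+o(1))$ with $s_t\to\infty$. Both softmax vectors thus converge to the one-hot vector of $\arg\max_cZ_c$. Take $x_1=x_t$ and $x_*=x_t'$. By dominated convergence, the numerator and the denominator of (2) for $c=1$ both tend to $1/C$. ∎

**Proof of Lemma 4.** We may take $y_1=1$. Put $S_s(z):=\mathrm{softmax}(sz)_1$, and let $s,s'\ge1$ be the two standard deviations. For standard Gaussian vectors $Z,Z'\in\mathbb R^C$ with cross-covariance $tI$, define $F(t):=\mathrm{Cov}(S_s(Z),S_{s'}(Z'))$. By symmetry $\mathbb ES_s(Z)=1/C$, so (2) gives

$$
p(1\mid x_*,\mathcal D)-1/C=C\,F(\rho),\qquad\rho=\rho(x_*,x_1)\in[0,1].
$$

Both functions have variance at most $1/C$. Their Hermite expansions therefore give $F(t)=\sum_{j\ge1}\beta_jt^j$ with $\sum_j|\beta_j|\le1/C$. This proves the upper bound.

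Gaussian integration by parts gives $F'(t)=\mathbb E[\nabla S_s(Z)^\top\nabla S_{s'}(Z')]$. Every term of this inner product is non-negative, because $\partial_1S_s>0$ and $\partial_cS_s<0$ for $c\ne1$. Hence $F$ is increasing, and $\beta_1\ge\gamma(s)\gamma(s')$, where $\gamma(s):=\mathbb E\,\partial_1S_s(Z)=\mathbb E[Z_1S_s(Z)]$.

The function $\gamma$ is positive and continuous, and it tends to $\mathbb E[\max_cZ_c]/C>0$ as $s\to\infty$. So $\gamma_0:=\inf_{s\ge1}\gamma(s)$ lies in $(0,1]$. Since $F(t)\ge\gamma_0^2t-t^2$ on $[0,1]$, we obtain $F(\rho)\ge F(\gamma_0^2\rho/2)\ge\gamma_0^4\rho/4$. ∎

**Proof of Theorem 5.** The statement about $\Gamma_k$ follows from (4) and Lemmas 3 and 4, so we prove (4). Fix $\alpha>a$. The continuous function $v(x)e^{-\alpha\|x\|^2}$ vanishes at infinity, so it attains a positive maximum at some $z$. Thus

$$
v(z+u)\le v(z)\exp(2\alpha z^\top u+\alpha\|u\|^2)\qquad\text{for all }u. \tag{9}
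$$

Draw a feature from the probability measure $\phi(z)^2\,d\mu/v(z)$, and set $\omega:=w/\phi(z)$. Whenever $\phi(z)>0$, we have $\phi(z+u)=\phi(z)(1+\omega^\top u)_+$. Discarding the other features from (1) and using (9), we obtain

$$
\mathbb E(1+\omega^\top u)_+^2\le\exp(2\alpha z^\top u+\alpha\|u\|^2), \tag{10}
$$

$$
\rho(z+u,z-u)\ge e^{-\alpha\|u\|^2}\,\mathbb E\big(1-(\omega^\top u)^2\big)_+ . \tag{11}
$$

In (11), both variances are positive whenever the right side is positive.

By (10) at $\pm u$, the vector $\omega$ has finite second moments. For a unit vector $e$, it follows that

$$
\mathbb E(1+t\omega^\top e)_+^2=1+2t\,\mathbb E\,\omega^\top e+t^2\,\mathbb E(\omega^\top e)^2+o(t^2).
$$

Comparing this with (10) as $t\to0$ from both sides gives

$$
\mathbb E\,\omega=\alpha z,\qquad\mathbb E(\omega^\top e)^2\le2(\alpha z^\top e)^2+\alpha .
$$

Choose orthonormal $e_1,e_2$ with $\alpha z=me_1$ and $m\ge0$, and write $\omega_i:=\omega^\top e_i$. Then

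$$
\mathbb E\,\omega_1=m,\qquad\mathbb E\,\omega_1^2\le2m^2+\alpha,\qquad\mathbb E\,\omega_2^2\le\alpha.
$$

We claim that some unit vector $e$ satisfies

$$
\mathbb P\big(|\omega^\top e|\le1/r\big)\ge\frac1{4032\,(1+r\sqrt\alpha)}. \tag{12}
$$

*Case $m^2\le\alpha$.* Let $L:=(\omega_1^2+\omega_2^2)^{1/2}$, so that $\mathbb EL\le2\sqrt\alpha$. Take $e$ uniform on the unit circle of $\mathrm{span}(e_1,e_2)$. Given $\omega$, the event in (12) has probability at least $(2/\pi)/(1+rL)$. By Jensen's inequality, its total probability is at least $(2/\pi)/(1+2r\sqrt\alpha)$. So some fixed $e$ satisfies (12).

*Case $m^2>\alpha$.* Now $\mathbb E\,\omega_1^2\le3m^2$. From $m/2\le\mathbb E[\omega_1\mathbf 1_{\omega_1>m/2}]$ and Cauchy–Schwarz, we get $\mathbb P(\omega_1>m/2)\ge1/12$. By Markov's inequality, the event

$$
A:=\{m/2<\omega_1\le12m,\ |\omega_2|\le7\sqrt\alpha\}
$$

has probability at least $\frac1{12}-\frac1{48}-\frac1{49}\ge\frac1{24}$. On $A$ we have $|\omega_2/\omega_1|\le14\sqrt\alpha/m$. Cover this range by $\lceil168r\sqrt\alpha\rceil$ intervals of length $1/(6mr)$. For one of them, with centre $t$, the probability that $A$ holds and $\omega_2/\omega_1$ lies in the interval is at least the right side of (12). On that event $|\omega_2-t\omega_1|\le1/r$. So $e:=(e_2-te_1)/\sqrt{1+t^2}$ satisfies (12).

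Now take $u=re/2$ in (11). On the event in (12), the integrand is at least $3/4$. Hence $\rho(z+u,z-u)\ge10^{-4}\epsilon_\alpha(r)$, and letting $\alpha\downarrow a$ proves (4). ∎

To prove Proposition 6, we need three lemmas. For points $u_1,\dots,u_M$ in a Euclidean space and $Q\ge0$, write

$$
G_Q:=\big(e^{-Q\|u_m-u_l\|^2/2}\big)_{m,l=1}^M .
$$

**Lemma 9 (Vybíral [16, Corollary 2]).** *If $A\in\mathbb R^{M\times M}$ is symmetric and positive semidefinite with unit diagonal, then its entrywise square satisfies $A\circ A\succeq\frac1M\mathbf 1\mathbf 1^\top$.*

Apply this to $A=G_{(Q'-Q)/2}$. Since $G_{Q'}=G_Q\circ A\circ A$, the Schur product theorem gives

$$
G_Q\preceq M\,G_{Q'}\qquad\text{for }Q\le Q'. \tag{13}
$$

**Lemma 10.** *Let $P(\xi)=\sum_{m=1}^Mz_me^{i\xi\tau_m}$ with real $\tau_m$ and complex vectors $z_m$. For $T>0$,*

$$
\max_{|\xi|\le T}\|P(\xi)\|^2\le\frac1{2T}\int_{T\le|\xi|\le5MT}\|P(\xi)\|^2\,d\xi .
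$$

*Proof.* We first recall the standard pointwise bound. Let $V$ be the span of the scalar functions $e^{i\xi\tau_m}$, and let $(p_j)$ be an orthonormal basis of $V$ in $L^2[-L,L]$. Since $\int_{-L}^L\sum_j|p_j|^2\le M$, some $t_0\in[-L,L]$ has $\sum_j|p_j(t_0)|^2\le M/(2L)$. Hence $|p(t_0)|^2\le\frac M{2L}\int_{-L}^L|p|^2$ for all $p\in V$. Because $V$ is translation invariant, it follows that

$$
|p(\xi_0)|^2\le\frac M{2L}\int_{|\xi-\xi_0|\le2L}|p(\xi)|^2\,d\xi\qquad\text{for every }\xi_0 .
$$

Take $L=2MT$ and sum over the coordinates of $P$. The maximum $S$ in the statement then satisfies

$$
S\le\frac1{4T}\int_{|\xi|\le5MT}\|P\|^2\le\frac S2+\frac1{4T}\int_{T\le|\xi|\le5MT}\|P\|^2 ,
$$

which rearranges to the claim. ∎

Let $H_tg(u):=\mathbb E\,g(u+\sqrt t\,Z)$, with $Z$ standard Gaussian, denote the heat semigroup.

**Lemma 11.** *For bounded measurable $g$, $t>0$ and $c\in\mathbb C^M$,*

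$$
\Big|\sum_mc_mH_tg(u_m)\Big|\le\sqrt M\,\|g\|_\infty\big(c^*G_{1/(2t)}c\big)^{1/2}.
$$

*Proof.* Let $\zeta_m\in L^2$ be the square root of the density of $\mathcal N(u_m,tI)$, so that $\langle\zeta_m,\zeta_l\rangle=e^{-\|u_m-u_l\|^2/(8t)}$. The operator $A:=\sum_mc_m\,\zeta_m\otimes\zeta_m$ has rank at most $M$ and squared Hilbert–Schmidt norm $c^*G_{1/(2t)}c$. The sum on the left is $\mathrm{tr}(gA)$, where $g$ acts by multiplication. Finally, $|\mathrm{tr}(gA)|\le\|g\|_\infty\|A\|_{\mathrm{tr}}\le\sqrt M\,\|g\|_\infty\|A\|_{\mathrm{HS}}$. ∎

**Proof of Proposition 6.** Rescaling the inputs by $\sqrt{2a}$ reduces the claim to $a=1/2$. Since $\rho_*\le1$, we may assume $r\ge1$. Put $u_m:=x_m-x_*$ and $\tau_m:=(\|x_m\|^2-\|x_*\|^2)/2$. For $c\in\mathbb R^M$, define

$$
c(\xi):=(c_me^{i\xi\tau_m})_{m=1}^M,\qquad E(Q,\xi):=c(\xi)^*G_Q\,c(\xi),\qquad\ell(\xi):=\sum_mc_m(\xi)\,e^{-q(\xi)\|u_m\|^2/2}.
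$$

By (8),

$$
\sum_{m,l}c_mc_l\,\rho(x_m,x_l)=\int E(q(\xi),\xi)\,\nu(d\xi),\qquad\sum_mc_m\,\rho(x_m,x_*)=\int\ell\,d\nu .
$$

We normalize the first quantity to be $1$ and bound the second. With the numbers $\tau_m$ fixed, both depend on the $u_m$ only through their norms and mutual distances. We may therefore regard the $u_m$ as points of $\mathbb R^M$.

*Step 1: bounding $E$ at every scale.* Fix $Q>0$ and $\xi_0\in\mathbb R$. Put $T:=\sqrt{Q+q(\xi_0)}$, so that $T\ge|\xi_0|$ and $T\ge1/2$. On the set $T\le|\xi|\le5MT$ we have $Q\le q(\xi)\le26M^2T^2$. Apply Lemma 10 to $P(\xi)=G_Q^{1/2}c(\xi)$, and then use (13):

$$
E(Q,\xi_0)\le\frac M{2T}\int_{T\le|\xi|\le5MT}E(q(\xi),\xi)\,4\pi q(\xi)^2\,\nu(d\xi)\le KM^5\big(Q+q(\xi_0)\big)^{3/2}. \tag{14}
$$

*Step 2: using the distance.* Fix $\xi$ and write $q=q(\xi)$. Define the $C^2$ function

$$
\chi(y):=\begin{cases}e^{-y},&y\ge0,\\2-\sin y-\cos y,&y<0,\end{cases}
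$$

and put $g(u):=e^{-qr^2/2}\chi(y)$ with $y=q(\|u\|^2-r^2)/2$. Since $\|u_m\|\ge r$, we have $\ell(\xi)=\sum_mc_m(\xi)g(u_m)$. The Laplacian of $g$ on $\mathbb R^M$ is

$$
\Delta g=q\,e^{-qr^2/2}\big(M\chi'(y)+(2y+qr^2)\chi''(y)\big).
$$

For $y<0$ we have $0\le2y+qr^2\le qr^2$, and for $y\ge0$ we have $2ye^{-y}\le1$. Hence

$$
\|g\|_\infty\le4e^{-qr^2/2},\qquad\|\Delta g\|_\infty\le2q(M+1+qr^2)e^{-qr^2/2}.
$$

The function $g$ has bounded derivatives up to order two, so $g=H_1g-\frac12\int_0^1H_t\Delta g\,dt$. For $0<t\le1$ we have $1/(2t)+q\le3q/t$. Lemma 11 and (14) now give

$$
|\ell(\xi)|\le KM^3q^{3/4}\Big(\|g\|_\infty+\|\Delta g\|_\infty\int_0^1t^{-3/4}dt\Big)\le KM^3q^{7/4}(M+qr^2)\,e^{-qr^2/2}.
$$

*Step 3: integrating.* Since $q^{7/4}/q^2\le\sqrt2$,

$$
\int|\ell|\,d\nu\le KM^3e^{-r^2/8}\int\Big(M+\frac{r^2}4+\xi^2r^2\Big)e^{-\xi^2r^2/2}\,d\xi\le KM^3\Big(\frac Mr+r\Big)e^{-r^2/8}.
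$$

As $r\ge1$, taking the supremum over $c$ proves the claim. ∎

**Proof of Theorem 7.** Orthonormalize the residuals at the training inputs. For some $n\le M$, they become linear functions of a $C\times n$ matrix $Z$ with independent standard Gaussian entries, and

$$
Y:=\widehat f(x_*)/\sqrt{v(x_*)}=Z\beta+\sqrt{1-\rho_*^2}\,W,\qquad\|\beta\|=\rho_* .
$$

Here $W\sim\mathcal N(0,I_C)$ is independent of $Z$ under both the prior and the posterior.

The posterior density of $Z$ is proportional to $\exp(-\|Z\|_F^2/2-U(Z))$, where $U$ is the cross-entropy loss. The function $U$ is smooth, convex and non-negative, has bounded gradient, and satisfies $U(0)=\mathcal L$. Convexity gives $\langle Z,\nabla U(Z)\rangle\ge U(Z)-U(0)\ge-\mathcal L$. Integrating by parts under the posterior, we obtain

$$
Cn=\mathbb E\langle Z,Z+\nabla U(Z)\rangle\ge\mathbb E\|Z\|_F^2-\mathcal L . \tag{15}
$$

Suppose that $\rho_*^2\le1/2$. Given $Z$, the Kullback–Leibler divergence of the law of $Y$ from $\mathcal N(0,I_C)$ is

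$$
\tfrac12\|Z\beta\|^2+\tfrac C2\big(-\rho_*^2-\log(1-\rho_*^2)\big)\le\tfrac12\rho_*^2\big(\|Z\|_F^2+C\big).
$$

Apply Pinsker's inequality, average over $Z$, and use (15). The posterior of $Y$ is then within total variation distance $\rho_*\sqrt{CM+\mathcal L}$ of $\mathcal N(0,I_C)$. If $\rho_*^2>1/2$, this bound exceeds $1$ and holds trivially. Proposition 6 now gives the first claim.

Shifting $\mathcal N(0,I_C)$ by $f(x_*)/\sqrt{v(x_*)}$ changes it by at most $\|f(x_*)\|/(2\sqrt{v(x_*)})$ in total variation. Under the unshifted law, every softmax component has mean $1/C$. This proves (5). For $f\equiv0$ we have $\mathcal L=M\log C\le CM$, which gives (6). ∎

**Proof of Proposition 8.** We place opposite labels at two nearby points, which forces a logit slope of order $\sqrt M$.

*The dataset.* Fix a plane through the origin. The variance is unbounded on each line through the origin in this plane. So the support of $\mu$ contains two features whose weights have linearly independent projections onto the plane. Choose $z$ such that both features are strictly positive on $B(z,1)$. Small neighbourhoods of them have positive $\mu$-measure. Hence there is $\kappa>0$ such that every unit vector $e$ in the plane satisfies

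$$
\int(w^\top e)^2\,\mathbf 1\{\phi>0\text{ on }B(z,1)\}\,d\mu\ge\kappa .
$$

Put $\eta:=M^{-1/2}$. The function $e\mapsto v(z+\eta e)-v(z-\eta e)$ is odd and continuous on the unit circle of the plane, so it has a zero $e$. Let $x_\pm:=z\pm\eta e$, and let $\mathcal D$ contain $M/2$ copies each of $(x_+,1)$ and $(x_-,2)$.

Write $\widehat f(x_\pm)=S\pm D$ with $S,D\in\mathbb R^C$. Since $v(x_+)=v(x_-)$, the vectors $S$ and $D$ are independent non-degenerate Gaussians under the prior. Moreover,

$$
s^2:=\mathrm{Var}(D_1)=\tfrac14\int(\phi(x_+)-\phi(x_-))^2\,d\mu\ge\kappa/M .
$$

*The mode.* The posterior of $(S,D)$ is strictly log-concave. It is invariant under $(S,D)\mapsto(\Pi S,-\Pi D)$, where $\Pi$ exchanges classes $1$ and $2$. Its mode therefore has $\bar S_1=\bar S_2$ and $\bar D_2=-\bar D_1$. The first-order condition for $D_1$ reads

$$
\frac{\bar D_1}{s^2}=\frac M2\Big(1-\mathrm{softmax}(\bar S+\bar D)_1+\mathrm{softmax}(\bar S-\bar D)_1\Big).
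$$

If $\bar D_1\le1/2$, then $\mathrm{softmax}(\bar S+\bar D)_1\le1/(1+\exp(-1))<3/4$, so $\bar D_1\ge\kappa/8$. In either case, $\bar D_1\ge\kappa':=\min(1/2,\kappa/8)$.

*Extrapolation.* Put $g:=\widehat f_1-\widehat f_2$. Its conditional mean given $(S,D)=(\bar S,\bar D)$ is

$$
\bar g(x)=\frac{\bar D_1}{s^2}\int\phi(x)\big(\phi(x_+)-\phi(x_-)\big)\,d\mu .
$$

Each feature is monotone and convex along the line $z+\mathbb Re$. For $t\ge\eta$, the difference $\phi(z+te)-\phi(z-te)$ thus has the sign of $\phi(x_+)-\phi(x_-)$ and at least $t/(2\eta)$ times its absolute value. It follows that

$$
\bar g(z+te)-\bar g(z-te)\ge2\bar D_1t/\eta .
$$

Take $t:=1+\sqrt{(1-\delta)(\log M)/a}$. One of the two points $x_*=z\pm te$ then has $|\bar g(x_*)|\ge\kappa'\sqrt M$. It also satisfies $d(x_*,\mathcal D)\ge t-1$ and $v(x_*)\le M^{1-\delta+o(1)}$.

*Fluctuations.* In coordinates that whiten the prior of $(S,D)$, the negative log-posterior is $1$-strongly convex on $\mathbb R^{2C}$. Integrating by parts as in (15), now about the mode, bounds the mean squared distance from the mode by $2C$. In these coordinates, $g(x_*)$ is a linear functional of norm at most $\sqrt{2v(x_*)}$ plus an independent centred Gaussian of variance at most $2v(x_*)$. Hence

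$$
\mathbb E\big[(g(x_*)-\bar g(x_*))^2\mid\mathcal D\big]\le2(2C+1)\,v(x_*)=o(M).
$$

By Chebyshev's inequality, with posterior probability $1-o(1)$, the gap $g(x_*)$ has the sign of $\bar g(x_*)$ and absolute value at least $\kappa'\sqrt M/2$. One of the classes $1$ and $2$ therefore has predictive probability $o(1)$, and its deviation from uniform is $1/C-o(1)$. ∎
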